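# PROGRAMMING UNDER UNCERTAINTY: THE EQUIVALENT CONVEX PROGRAM BY ELIMINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of Wets's theorem on two-stage linear programs in which only the second stage right-hand side is random, its mean exists, and the second stage value is finite somewhere. The feasible set is a polyhedron, the objective is convex and Lipschitz, and optimality is characterized by expected dual solutions. The objective is differentiable if hyperplanes have probability zero, in particular if there is a density. The proof uses Fourier's elimination of variables twice and bounded convergence once. It needs no duality, separation or measurable selection theorem, and no subdifferential calculus.

## I. INTRODUCTION

We study the problem

$$
\begin{array}{ll}
\text{Minimize} & cx+E\{qy\}\\
\text{subject to} & Ax=b,\quad Tx+My=\xi,\quad x\ge 0,\quad y\ge 0.
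\end{array}\tag{1}
$$

The vector $x\in\mathbb R^n$ is chosen before the random vector $\xi\in\mathbb R^{\bar m}$ is observed, and $y$ is chosen afterwards. All other data are fixed. Transposes are omitted, and $|\cdot|$ is the Euclidean norm. The second stage cost is $v(\xi-Tx)$, where

$$v(t)=\inf\{qy\mid My=t,\ y\ge0\}.\tag{2}$$

The dual of (2) is to maximize $\lambda t$ subject to $\lambda M\le q$. Fix any set $\Xi$ containing $\xi$ with probability one, and put

$$
\begin{aligned}
K_2&=\{x\mid \text{(2) is feasible at } t=\xi-Tx \text{ for every }\xi\in\Xi\},\\
K&=\{x\in K_2\mid Ax=b,\ x\ge0\},\\
z(x)&=cx+E\,v(\xi-Tx)\qquad(x\in K_2).
\end{aligned}\tag{3}
$$

Solving (1) means minimizing $z$ on $K$. A *multiplier* at $x^o\in K_2$ is an integrable function $\pi(\xi)$ which, for each $\xi\in\Xi$, is an optimal dual solution at $t=\xi-Tx^o$. Its mean is written $\bar\pi$.

**(4) Theorem:** *Assume that $E|\xi|<\infty$ and that $v$ is finite at some point.*

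*(i) $K_2$ and $K$ are convex polyhedra, possibly empty.*

*(ii) $z$ is the restriction of a finite convex Lipschitz function on $\mathbb R^n$, also denoted $z$. Thus (1) is equivalent to a convex program.*

*(iii) Multipliers exist at every $x^o\in K_2$, and each satisfies*
$$z(x)\ge z(x^o)+(c-\bar\pi T)(x-x^o)\qquad\text{for all }x\in K_2.$$

*(iv) If every affine hyperplane has probability zero, then $z$ is differentiable on $\mathbb R^n$. At each $x^o\in K_2$ the multiplier is then almost surely unique, and $\nabla z(x^o)=c-\bar\pi T$.*

*(v) A point $x^o\in K$ is optimal if and only if some multiplier at $x^o$ satisfies*
$$(c-\bar\pi T)(x-x^o)\ge0\qquad\text{for all }x\in K.$$

This is the main result of Wets [12]. It comprises items (7), (8), (22)–(24) and (27)–(30) of his report, whose standing assumptions imply ours. His Corollary (31) is (16) below. Wets states differentiability for a "continuous" distribution. Part (iv) covers every distribution with a density, and Section III.C shows that the assertion is false if only the distribution function is assumed continuous. The polyhedral and Lipschitz refinements are also known [13], [14], and the inequality in (iii) goes back to Dantzig and Madansky [3].

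The substantial point is necessity in (v), where dual solutions must be chosen for all $\xi$ so as to have the right mean. The usual treatment (see [2, Ch. 3] and [9, Ch. 2]) starts from linear programming duality. It then invokes the theorem that interchanges subdifferential and expectation, with a normal cone term for the boundary of $K_2$, and finishes with a subdifferential sum rule. The interchange theorem carries the difficulty, and its standard proofs use functional analysis and measurable selections. Here one finite linear program replaces these steps. It yields a single inequality, (15), from which two substitutions give (v). Boundary points need no separate argument.

The ingredients have earlier sources. Deriving duality from Fourier's elimination is classical [6], [1]. So is the use of the finitely many linear pieces of $v$ to study $z$ and its derivative [5], and our proofs of (i)–(iv) are condensed forms of familiar arguments. Multipliers are obtained from perturbations in Rockafellar and Wets [8]. Walkup and Wets [11] showed that a convex Lipschitz objective on a polyhedron needs no further regularity condition for duality. Closest to our finite reduction are the partition methods of Song and Luedtke [10], Ramirez-Pico and Moreno [7], and Forcier and Leclère [4], which group outcomes by their optimal dual solutions in order to compute with an aggregated problem. Our contribution is to combine this grouping with elimination into a complete elementary proof.

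Section II treats the feasible set and Section III the objective. The only auxiliary result, Fourier's lemma, is proved in the Appendix.

## II. THE FEASIBLE SET

### A. The Second Stage

For a finite nonempty set $S$ of vectors, write $h_S(t)=\max_{\pi\in S}\pi t$. Let $C$ be the set of $t$ for which (2) is feasible. The lemma of the Appendix gives a matrix $H$ and a finite nonempty set $\Pi$ such that

$$C=\{t\mid Ht\ge0\},\qquad v=h_\Pi\ \text{ on } C.\tag{5}$$

We discard any zero rows of $H$, possibly leaving none. For every $t\in\mathbb R^{\bar m}$, let
$$S(t)=\{\pi\in\Pi\mid \pi t=h_\Pi(t)\}.$$
Multiplying $\lambda M\le q$ by a feasible $y$ shows that

$$\lambda M\le q\quad\text{implies}\quad \lambda t\le v(t)\ \text{ for all }t\in C.\tag{6}$$

**(7) Proposition:** *Let $t\in C$. If $\lambda u\le h_{S(t)}(u)$ for all $u$, then $\lambda$ is dual optimal at $t$ and $\lambda t=v(t)$. In particular, this holds for every $\lambda\in S(t)$.*

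Taking for $u$ the column $M_j$ of $M$ gives $\lambda M_j\le h_\Pi(M_j)=v(M_j)\le q_j$. Taking $u=-t$ gives $\lambda t\ge v(t)$. Now apply (6). ∎

### B. The Induced Constraints

**(8) Proposition:** *$K_2=\{x\mid HTx\le\alpha\}$, where $\alpha_k=\inf_{\xi\in\Xi}(H\xi)_k$.*

By (5), $x\in K_2$ means that $HTx\le H\xi$ for all $\xi\in\Xi$. Take the infimum in each row. ∎

If some $\alpha_k$ is $-\infty$, this set is empty. In all cases, (i) follows.

## III. THE EQUIVALENT CONVEX PROGRAM

### A. The Objective Function

By (5), the formula

$$z(x)=cx+E\,h_\Pi(\xi-Tx)\tag{9}$$

extends $z$ from $K_2$ to $\mathbb R^n$. Put $L=\max_{\pi\in\Pi}|\pi T|$.

**(10) Proposition:** *The function (9) satisfies (ii) and (iii).*

The integrand is a maximum of finitely many functions, each integrable in $\xi$, and affine and $L$-Lipschitz in $x$. This gives (ii).

Order $\Pi$, and let $\pi(\xi)$ be the first member of $S(\xi-Tx^o)$. This function takes finitely many values, on sets defined by linear inequalities. By (7) it is a multiplier at $x^o\in K_2$.

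For any multiplier at $x^o$, any $x\in K_2$ and any $\xi\in\Xi$, (6) and (7) give
$$v(\xi-Tx)\ \ge\ \pi(\xi)(\xi-Tx)\ =\ v(\xi-Tx^o)-\pi(\xi)T(x-x^o).$$
Take expectations and add $cx$. ∎

Now fix $x^o\in\mathbb R^n$. For each nonempty $S\subset\Pi$, let $p_S$ be the probability that $S(\xi-Tx^o)=S$. All sums below run over the finitely many $S$ with $p_S>0$.

**(11) Proposition:** *As $d\to0$,*
$$z(x^o+d)=z(x^o)+cd+\sum_S p_S\,h_S(-Td)+o(|d|).$$

Consider
$$R(t,d)=h_\Pi(t-Td)-h_\Pi(t)-h_{S(t)}(-Td).$$
We always have $|R(t,d)|\le2L|d|$. For fixed $t$, we have $R(t,d)=0$ for all small $d$, because a member of $\Pi$ that is not maximal at $t$ is not maximal nearby. Bounded convergence gives $E\,R(\xi-Tx^o,d)/|d|\to0$ along every sequence of nonzero $d$ tending to $0$. ∎

**(12) Corollary:** *Statement (iv) holds.*

A tie between two members of $\Pi$ confines $\xi$ to a hyperplane. Hence only singletons $S$ occur in (11), and the expansion is linear in $d$. So $z$ is differentiable at $x^o$, with gradient $c-\sum_{\pi\in\Pi}p_{\{\pi\}}\,\pi T$.

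If $x^o\in K_2$, then almost surely $t=\xi-Tx^o$ has $Ht>0$ in every row and $S(t)$ is a singleton $\{\pi\}$. Thus $v(t')=\pi t'$ for all $t'$ near $t$. If $\lambda$ is dual optimal at $t$, the linear function $(\pi-\lambda)t'$ is nonnegative near $t$ by (6), and vanishes at $t$. Therefore $\lambda=\pi$. ∎

### B. The Optimality Condition

**(13) Proposition:** *Statement (v) holds.*

Sufficiency follows from (iii). Conversely, let $x^o$ be optimal. Since $K$ is convex, applying (11) along the segments from $x^o$ to the points of $K$ gives

$$cd+\sum_S p_S\,h_S(-Td)\ge0\qquad\text{for all }d\in K-x^o.\tag{14}$$

Introduce one vector parameter $u_S\in\mathbb R^{\bar m}$ for each term, and set
$$w(u)=\inf_{d\in K-x^o}\Big\{cd+\sum_S p_S\,h_S(u_S-Td)\Big\}.$$
By (i), this is the value of a finite linear program: minimize $cd+\sum p_Sr_S$ subject to $d\in K-x^o$ and $r_S\ge\pi(u_S-Td)$ for all $\pi\in S$. It is feasible for every $u$, and $w(0)=0$ by (14).

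By the lemma of the Appendix, $w$ is everywhere the maximum of finitely many affine functions. One of them vanishes at $u=0$. Since each $p_S$ is positive, we may write it as $\sum p_S\lambda_Su_S$. Thus, for all $u$ and all $d\in K-x^o$,

$$\sum_S p_S\,\lambda_Su_S\ \le\ cd+\sum_S p_S\,h_S(u_S-Td).\tag{15}$$

First take $d=0$ and all but one of the $u_S$ equal to zero. This gives $\lambda_Su_S\le h_S(u_S)$ for every $u_S$. For the sets with $p_S=0$, choose any $\lambda_S\in S$. By (7),
$$\pi(\xi)=\lambda_{S(\xi-Tx^o)}$$
is a multiplier. It takes finitely many values, and its mean is $\bar\pi=\sum p_S\lambda_S$.

Next take $u_S=Td$ for all $S$. Then (15) reads $\bar\pi Td\le cd$ for every $d\in K-x^o$, as required. ∎

The proof of Theorem (4) is complete. In particular, (1) is solvable exactly when a point and a multiplier as in (v) exist. By (i) and (ii), this is so whenever $K$ is nonempty and bounded.

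**(16) Corollary:** *Under the assumptions of (4), suppose that $z$ is differentiable at $x^o\in K$ relative to $K$, that is, $z(x^o+d)=z(x^o)+gd+o(|d|)$ for $d\in K-x^o$. Then some multiplier satisfies $(c-\bar\pi T)d=gd$ on $K-x^o$, and every multiplier does if $x^o$ is interior to $K$. For any such multiplier, $x^o$ is optimal if and only if the inequality in (v) holds.*

Applying (iii) along segments gives $(c-\bar\pi T)d\le gd$ on $K-x^o$ for every multiplier. At an interior point this forces equality.

By (11), the left side of (14) equals $gd$ on $K-x^o$. So (14) holds with $c-g$ in place of $c$. The construction following (14) then supplies a multiplier with $(c-g-\bar\pi T)d\ge0$, and hence with equality.

Finally, $gd\ge0$ on $K-x^o$ is necessary for optimality by differentiation along segments, and sufficient by (iii). ∎

### C. Two Special Cases

These examples explain how the statements on differentiability must be read. In both, $A=0$ and $b=0$.

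**1. A continuous distribution function does not suffice in (iv).** Let $U$ be uniform on $[0,1]$, and take
$$\xi=\binom{1+U}{U},\quad T=\binom10,\quad M=\begin{pmatrix}1&-1&1&-1\\0&0&1&-1\end{pmatrix},\quad q=(1,1,0,0),\quad c=0.$$
The distribution function $F(s_1,s_2)=\Pr\{U\le\min(s_1-1,s_2)\}$ is continuous. However, $v(t)=|t_1-t_2|$, so $z(x)=|1-x|$ on $K=[0,\infty)$.

**2. At a boundary point, the multiplier in (16) cannot be arbitrary.** Take $M=T=1$, $q=0$, $c=-1$ and $\Xi=\{1\}$. Then $z(x)=-x$ on $K=[0,1]$, and $x^o=1$ is optimal. Every $\pi\le0$ is a multiplier there, but $\pi=-2$ violates the inequality in (v).

## Appendix

A polyhedron is the solution set of finitely many weak linear inequalities.

**Lemma (Fourier):** *Let $P$ be a polyhedron, and suppose that*
$$w(t)=\inf\{\ell y\mid (t,y)\in P\}$$
*is finite for some $t$. Then the set $C$ of $t$ for which this program is feasible is a polyhedron. On $C$ the infimum is attained, and $w$ is the maximum of a finite nonempty family of affine functions. If the inequalities defining $P$ are homogeneous, then so are those defining $C$, and the affine functions are linear.*

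Add a variable $r$ and the inequality $r-\ell y\ge0$. The inequalities containing a given coordinate of $y$ are lower or upper bounds on it. A value for that coordinate exists exactly when each lower bound is at most each upper bound. Replace those inequalities by these comparisons, and repeat until no coordinate of $y$ remains. The final system holds at $(t,r)$ exactly when some $y$ satisfies $(t,y)\in P$ and $\ell y\le r$.

Every new inequality is a nonnegative combination of old ones. So homogeneity is preserved and, with all inequalities written in the form "$\ge0$", the coefficient of $r$ stays nonnegative. The final system therefore consists of inequalities in $t$ alone, which define $C$, and inequalities $r\ge a_i(t)$ with $a_i$ affine. There is at least one of the latter, since $w$ is finite somewhere. For $t\in C$, the least admissible $r$ is $\max_i a_i(t)$. ∎

**Remark:** Set $r=w(t)$ and recover the coordinates of $y$ in reverse order. Give each its largest lower bound, or failing that its smallest upper bound, or failing both the value $0$. This produces an optimal $y$ that is continuous in $t\in C$. Hence (3) also describes problem (1) when the minimum is taken over measurable decision rules $y(\xi)$.
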